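# The Price of Accuracy in Nonparametric Multi Change Point Detection: Time About n/ε Suffices, and Is Needed Unless Minimum Inner Product Is Subquadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Lei and Mehrotra estimate the change points of a Markovian sequence by exactly minimising a penalised clustering variance. We study how fast this criterion can be minimised in the worst case. For every sample of length $n$ and every $\varepsilon\in(0,1]$, a deterministic algorithm attains error $\varepsilon$ per segment in time $O(n\log^7 n/\varepsilon)$. For $\varepsilon=n^{-\gamma}$ with $0<\gamma\le1$, the exponent $1+\gamma$ cannot be lowered unless Minimum Inner Product in moderate dimension has a truly subquadratic algorithm. This lower bound holds for univariate data without ties, for each penalty between $(\log n)^2$ and $n^\alpha$ with $\alpha<1$, and also when exactly two change points are sought. Under the same hypothesis, exact minimisation therefore needs essentially quadratic time. For algorithms that see only segment costs and must work for every bounded kernel, we prove the $n/\varepsilon$ bound unconditionally, up to logarithmic factors.

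## 1 INTRODUCTION

Change point analysis goes back to Page (1954), and its offline form is now often posed as the minimisation of a penalised cost. Banerjee, Lei and Mehrotra (2026) propose a nonparametric cost for Markovian data, the clustering variance. They stress the value of minimising it exactly, and do so by mixed integer programming on samples of up to 500 points. This leaves two questions: (i) how fast can the exact minimiser be found, and (ii) how much time is saved by tolerating a small error? This paper answers both.

To see where the answer comes from, take a segment of length about $n$ and move its ends by $w$ and $w'$. The two moves interact by only $O(ww'/n)$. Up to an error $\varepsilon$, the table of costs of long segments thus splits into about $n/\varepsilon$ rectangles, in each of which the two ends can be optimised separately. Our algorithm does little work per rectangle. Our lower bound shows that almost as many independent candidates can be hidden in the ranks of a single sequence.

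The contributions are as follows.

- **A lower bound at every polynomial accuracy.** Assume that Minimum Inner Product in moderate dimension is not truly subquadratic. For $0<\gamma\le1$, accuracy $n^{-\gamma}$ then needs time $n^{1+\gamma-o(1)}$. This holds for penalties from $(\log n)^2$ to $n^\alpha$, $\alpha<1$, and for two change points (Theorem 1). The reduction itself is unconditional (Proposition 1).
- **An unconditional bound for general kernels.** For the same accuracies and penalties, an algorithm that is valid for all bounded kernels and only evaluates segment costs needs $n/\varepsilon$ evaluations, up to logarithms (Theorem 2).
- **A matching algorithm.** Time $O(n\log^7n/\varepsilon)$ suffices on every input (Theorem 3). Under a uniform Dvoretzky–Kiefer–Wolfowitz (DKW) bound and conditions on spacing, signal and penalty, $\varepsilon=1$ already gives consistency (Corollary 1).

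*The rest of the paper is organised as follows:* §2 reviews earlier work and §3 states the problem. §4 contains the lower bounds, §5 the algorithm, and §6 concludes. All proofs are in the appendix.

## 2 BACKGROUND AND RELATED RESEARCH

Although there are exponentially many segmentations, additive costs can be minimised by dynamic programming (Bellman, 1961; Jackson et al., 2005). Pruning often helps (Killick et al., 2012), but there are inputs on which it discards nothing (Runge et al., 2025). Such examples concern pruning methods and do not bound the complexity of the problem.

The clustering variance is a kernel cost in the sense of Arlot et al. (2019), so it can be minimised exactly in $O(n^2)$ operations (Celisse et al., 2018). Celisse et al. observe that a general kernel admits nothing faster, because its Gram matrix must be read. That argument does not apply here. The risk of any given segmentation, and the best single change point, can both be computed from the ranks in $O(n\log n)$ time.

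For the related likelihood cost of Zou et al. (2014), Haynes et al. (2017) gain speed by keeping few quantiles, which changes the criterion. Guha et al. (2006) and Tatti (2019) give multiplicative $(1+\delta)$-approximations for a fixed number of segments. Our risk is typically of order $n$, so an additive error $\varepsilon\le1$ requires $\delta\approx\varepsilon/n$. Their time bounds are then at least quadratic.

The closest lower bounds that we know are those of Künnemann et al. (2017), who relate Minimum Inner Product to dynamic programs with arbitrary low-rank weights, and Backurs et al. (2017), who treat kernel methods on high-dimensional inputs. Both reductions can write vectors directly into the input. Here the input is only a permutation.

**Open Question.** Can the clustering variance of a univariate sample be minimised in subquadratic time, and to what accuracy?

**Remark 1.** Several devices below are borrowed. The candidate tables follow the butterfly scheme (Candès et al., 2009), and the quadrature follows sparse grids (Smolyak, 1963). Lemma 1 is a localisation argument in the style of Garreau and Arlot (2018) and Wang et al. (2020). Lemmas 2 and 3 use the standard construction of pairwise independent bits and van der Corput's bit reversal.

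## 3 PROBLEM STATEMENT

Let $X_1,\dots,X_n$ be real numbers with empirical distribution $\hat F_n$, and let $\hat F_s^t$ be the empirical distribution function of $X_{s+1},\dots,X_t$. A segmentation $\tau$ is a sequence $0=\tau_0<\tau_1<\dots<\tau_{L+1}=n$. Following Banerjee et al., set
$$
\mathcal C(s,t)=(t-s)\int\hat F_s^t(1-\hat F_s^t)\,d\hat F_n,\qquad R_n(\tau)=\sum_{l=0}^L\mathcal C(\tau_l,\tau_{l+1}),\qquad \mathrm{BIC}(\tau)=R_n(\tau)+L\zeta .
$$
They suggest the penalty $\zeta=(\log n)^{2+c}$ with $c\ge0$.

Put $\phi_i=\mathbf 1[X_i\le\cdot\,]$, an element of $\mathcal H=L^2(\hat F_n)$. These points form a set of diameter at most 1, and
$$
\mathcal C(s,t)=\min_\mu\sum_{s<i\le t}\|\phi_i-\mu\|^2=\sum_{s<i\le t}\|\phi_i\|^2-\frac{\|\sum_{s<i\le t}\phi_i\|^2}{t-s}.\tag{3.1}
$$
We call the last fraction the *gain* of the segment. For arbitrary points $\phi_i$ of a Hilbert space, (3.1) defines a *kernel cost*. It is unchanged when all points are translated.

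**Definition 1.** A segmentation $\hat\tau$ is an *$\varepsilon$-minimiser* if, for every $\tau$,
$$
\mathrm{BIC}(\hat\tau)\le\mathrm{BIC}(\tau)+\varepsilon\cdot\#\{\text{segments of }\tau\text{ that are not segments of }\hat\tau\}.
$$

Every segmentation within $\varepsilon$ of the minimum is an $\varepsilon$-minimiser. Our lower bounds therefore apply to ordinary additive approximation too.

## 4 THEORETICAL RESULTS

Throughout this section, fix $\gamma\in(0,1]$, $\alpha\in(0,1)$ and a penalty sequence, and write
$$
\varepsilon=n^{-\gamma},\qquad(\log n)^2\le\zeta\le n^\alpha,\qquad\gamma_0=\min(\gamma,1-\alpha).\tag{4.1}
$$
We assume that $\varepsilon$ and $\zeta$ can be evaluated in time $O(n)$.

### 4.1 Univariate Data

In *Minimum Inner Product* (Min-IP), one is given two lists of $N$ vectors in $\{0,1\}^d$ and must find a pair $(a,b)$, one from each list, that minimises $\langle a,b\rangle$.

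**Assumption 1.** There are no constants $c,\rho>0$ for which a randomised algorithm solves Min-IP with $d\le N^c$ in time $O(N^{2-\rho})$.

**Remark 2.** Assumption 1 follows from the moderate-dimension Orthogonal Vectors hypothesis for randomised algorithms (see Abboud et al., 2018). The Strong Exponential Time, 3SUM and APSP hypotheses were refuted in October 2026 (OpenAI, 2026; Alman and Vassilevska Williams, 2026), and we use none of them. To our knowledge, Assumption 1 remains open.

**Theorem 1.** *Under Assumption 1 and (4.1), let $\rho>0$. No randomised algorithm running in time $O(n^{1+\gamma-\rho})$ finds either of the following, with probability at least $2/3$, for every permutation of $1,\dots,n$:*

*(a) an $\varepsilon$-minimiser of the penalised criterion;*

*(b) two change points whose risk is within $\varepsilon$ of the least risk with two change points.*

The theorem follows from this reduction.

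**Proposition 1.** *Assume (4.1), and let $n$ be a sufficiently large power of two. Let $M$ be the least power of two with $M\ge64(d+\log_2n)$, and suppose $M\le n^{\gamma_0/100}$. From any Min-IP instance with $N\le\sqrt{n/\varepsilon}\,/M^{16}$, one can compute in time $n(\log n)^{O(1)}$ a permutation of $1,\dots,n$ with two properties:*

1. *Any $\varepsilon$-minimiser yields an optimal pair of vectors in time $O(n)$.*
2. *If $\zeta\ge\varepsilon n$, every $\varepsilon$-minimiser has exactly two change points.*

**Tightness:** Theorem 3 attains the exponent $1+\gamma$. The case $\gamma=1$ shows that, under Assumption 1, the quadratic dynamic program is essentially optimal for exact minimisation. The optimal segments of our instances are long, so this also covers the mixed integer programs of Banerjee et al., which require segments of length at least three.

**Sketch of Proof of Proposition 1.**

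1. A slow closed lattice path can be realised by the centred partial sums of a permutation. At integer points of the path, the error is exactly orthogonal to it (Lemmas 2 and 3).
2. We choose a path that runs around triangles. Near two corners of each triangle it visits many *checkpoints*. These are placed so that all pairs have nearly the same gain, apart from a multiple of $\langle a,b\rangle$ (§A.3).
3. The path stays close enough to the triangles that each corner receives exactly one change point (Lemmas 1 and 4).
4. A local reordering forces each change point onto a checkpoint (Lemma 5). The chosen pair must then minimise $\langle a,b\rangle$.

### 4.2 General Kernels

Optimal partitioning and PELT (Killick et al., 2012) access the data only through the values $\mathcal C(s,t)$, and they are valid for every kernel cost. For such algorithms no hypothesis is needed.

**Theorem 2.** *Assume (4.1), and let $n$ be a sufficiently large power of two. Consider a randomised algorithm that accesses its input only by querying $\mathcal C(s,t)$. Suppose it returns an $\varepsilon$-minimiser with probability at least $2/3$ whenever $\phi_1,\dots,\phi_n$ lie in a subset of diameter 2 of a Hilbert space. Then it makes $\Omega\big(n/(\varepsilon\log^{30}n)\big)$ queries in the worst case. Conversely, $O(n\log^3n/\varepsilon)$ queries suffice.*

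## 5 COMPUTATION

**Theorem 3.** *For every real sequence, every $\zeta\ge0$ and every $\varepsilon\in(0,1]$, a deterministic algorithm finds an $\varepsilon$-minimiser in $O(n\log^7n/\varepsilon)$ arithmetic operations. For a prescribed $L\ge1$, it finds $L$ change points whose risk is within $\varepsilon$ of the minimum in $O(L^2n\log^7n/\varepsilon)$ operations.*

The algorithm runs the usual recursion for the best value $V(t)$ of a segmentation of the first $t$ observations. For each dyadic interval of possible last change points, it stores a nearly best candidate on a geometric grid of future times. Segment costs come from precomputed quadratures of monotone functions. Details are in §A.7.

High accuracy is not needed for consistency. Consider a piecewise Markov sample with $K_n$ change points, minimal segment length $\beta_n$, and stationary distribution functions $F_k$.

**Corollary 1.** *Suppose there are constants $a,\eta>0$ such that:*

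- *for every stretch $(s,t]$ inside regime $k$ and every $x>0$, $\ \mathbb P(\|\hat F_s^t-F_k\|_\infty>x)\le a^{-1}e^{-a(t-s)x^2/\log n}$;*
- *$\min_k\int(F_k-F_{k-1})^2\,d\hat F_n\ge\eta$ with probability tending to one.*

*If $\zeta_n/\log^2n\to\infty$ and $\beta_n/\zeta_n\to\infty$, then with probability tending to one, every $1$-minimiser has exactly $K_n$ change points, each within $21\zeta_n/\eta$ of the true one. A $1$-minimiser is computable in $O(n\log^7n)$ operations.*

The first condition is the DKW inequality of Banerjee et al., assumed with a uniform constant.

## 6 CONCLUSION

Under Assumption 1, minimising the clustering variance to accuracy $\varepsilon=n^{-\gamma}$ costs $(n/\varepsilon)^{1\pm o(1)}$ time for the penalties in (4.1). One change point can be located exactly in nearly linear time, while two already need essentially quadratic time. The conditions of Corollary 1 give consistency at the cheap end of this range.

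**Limitations and future outlook.** Theorem 1 is conditional, and the inputs in Theorem 2 are not univariate. Both are worst-case statements, and neither says that typical Markov samples are hard. We have not optimised the logarithmic factors or implemented the algorithm. The lower bounds are not claimed for penalties below $(\log n)^2$.

# Supplementary Materials

## A PROOFS

### A.1 A Localisation Lemma and Proof of Corollary 1

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $\phi_i=p_i+x_i$ in a Hilbert space, and suppose that:*

- *$p$ is constant on pieces $P_k=(c_k,c_{k+1}]$, $0\le k\le K$, of length at least $\beta$;*
- *the squared norms of its jumps lie in $[\eta_{\min},\eta_{\max}]$, where $0<\eta_{\min}\le\zeta$;*
- *$\|\sum_{i\in I}x_i\|^2\le\sigma|I|$ for every interval $I$ inside a piece.*

*If $\zeta\ge C(\sigma+\varepsilon)$ and $\beta\ge C\zeta\eta_{\max}/\eta_{\min}^2$, then every $\varepsilon$-minimiser $\hat\tau$ has exactly $K$ change points, and $|\hat\tau_k-c_k|\le21\zeta/\eta_{\min}$ for all $k$.*

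*Proof.* By (3.1), the risk of a competitor is at most its sum of squares about any centres that we choose. Let $I$ lie inside a piece with value $p$, and let $\mu$ be a centre. Expanding the square gives
$$
\tfrac12|I|\,\|\mu-p\|^2-2\sigma\le\sum_{i\in I}\big(\|\phi_i-\mu\|^2-\|x_i\|^2\big)\le2|I|\,\|\mu-p\|^2+\sigma.\tag{A.1}
$$
The middle expression is zero when $\mu=p$. Put $r=\lceil20\zeta/\eta_{\min}\rceil$. For large $C$ we have $\beta>6r$.

**Step I.** For $1\le k\le K$, the interval $(c_k-r,c_k+r)$ contains a change point of $\hat\tau$. Otherwise, cut at $c_k-r$, $c_k$ and $c_k+r$, and give the two inner segments their true centres. By (A.1), the risk falls by at least $r\eta_{\min}/4-4\sigma>3\zeta+4\varepsilon$. This contradicts Definition 1.

**Step II.** Each $[c_k,c_{k+1}]$ contains at most two points of $\hat\tau$, counting $0$ and $n$. Otherwise, merge two adjacent segments inside it and use the true centre. This saves $\zeta$ and raises the risk by at most $4\sigma$.

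**Step III.** Hence $P_k$ meets at most three segments. Let $I_k$ be one that covers at least a third of it. By Step I, $I_k$ extends at most $r$ beyond either end of $P_k$, so the $I_k$ are distinct. Let $\mu_k$ be the mean of $I_k$, and $p^{(k)}$ the value of $p$ on $P_k$. Then
$$
\|\mu_k-p^{(k)}\|\le\frac{2r\sqrt{\eta_{\max}}}{|I_k|}+\sqrt{\frac{3\sigma}{|I_k|}},\qquad\text{so}\qquad|P_k|\,\|\mu_k-p^{(k)}\|^2\le\frac{72r^2\eta_{\max}}\beta+18\sigma=O(\zeta/C).
$$

**Step IV.** Suppose two or more change points separate $I_{k-1}$ from $I_k$. Replace them by $c_k$, keeping the centres $\mu_{k-1}$ and $\mu_k$. Centres change only on one subinterval of $P_{k-1}$ and one of $P_k$. Each of these receives the centre belonging to its own piece, and each previously met at most three segments. By (A.1) and Step III, the risk rises by $O(\zeta/C)$. At least $\zeta$ is saved, which is a contradiction.

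The same argument removes any change point before $I_0$ or after $I_K$. Thus there are exactly $K$ change points, and Step I locates them. ∎

*Proof of Corollary 1.* Take a union bound over at most $n^2$ stretches. With probability at least $1-1/(an)$, the noise condition of Lemma 1 holds with $p_i=F_k$ in regime $k$ and $\sigma=3a^{-1}\log^2n$. Apply the lemma with $\eta_{\min}=\eta$ and $\eta_{\max}=\varepsilon=1$. The running time is given by Theorem 3. ∎

### A.2 From Lattice Paths to Permutations

In §§A.2–A.6 we work under the hypotheses of Proposition 1. Asymptotic notation refers to $n\to\infty$, and hence $M\to\infty$. It is uniform in the input vectors. The Euclidean norm is written $|\cdot|$.

Write $m=n/M=2^k$, and let $g$ be the least power of two exceeding $k$. Then $g\asymp\log n$ and $g\le M$. The *discrepancy* of $G\subseteq\{0,\dots,m-1\}$ is $\max_u\big|\,|G\cap[0,u)|-|G|u/m\,\big|$, over integers $0\le u\le m$.

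**Lemma 2.** *The set $\{0,\dots,m-1\}$ has an ordered partition into groups of size $g$ such that:*

*(i) every polynomial of degree at most two has the same average on each group as on the whole set;*

*(ii) the union of any $j$ consecutive groups has discrepancy $O(g\log(2j))$.*

*Proof.* Identify integers with their binary digits in $\mathbb F_2^k$. Choose $k$ distinct nonzero linear forms on $\mathbb F_2^{\log_2g}$. They span the dual space, because $k\ge g/2$. So they define an injective linear map into $\mathbb F_2^k$, whose image $\mathcal V_0$ has size $g$.

The groups are the cosets of $\mathcal V_0$. On each coset, any two digits are independent and uniform. This gives (i).

Build a chain $\mathcal V_0\subset\mathcal V_1\subset\cdots$ by adjoining unit vectors, most significant first, skipping any already present. Then $\mathcal V_j$ contains the top $j$ unit vectors. Each of its cosets is therefore a union of $g$ full residue classes modulo $2^{k-j}$, and has discrepancy at most $g$.

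Order the groups so that every aligned dyadic run of $2^j$ groups is a coset of $\mathcal V_j$. Any run of $j$ groups splits into $O(\log(2j))$ aligned dyadic runs. This gives (ii). ∎

For a permutation of $1,\dots,n$, the space $\mathcal H$ is $L^2$ of the uniform law on $\{1,\dots,n\}$. Represent the value $x$ by the centred function $\psi(x)(u)=\mathbf 1[x\le u]-u/n$.

Split the values into $M$ consecutive *classes* of size $m$. Let $\bar\phi_c$ be the average of $\mathbf 1[x\le\cdot\,]$ over class $c$. For $v\le M/2$, put $\Lambda_v=\bar\phi_{2v-1}-\bar\phi_{2v}$. These are disjointly supported tents of height 1 and integral $1/M$, and they are affine on each class. Define
$$
Jz=g\sum_vz_v\Lambda_v,\qquad\text{so that}\qquad\|Jz\|^2=\kappa|z|^2,\quad\kappa\asymp g^2/M.
$$
Divide time into $T=m/g$ *rounds* of $Mg$ observations each.

**Lemma 3.** *Let $Z:[0,T]\to\mathbb R^{M/2}$ vanish at $0$ and $T$, be linear between consecutive integers, and be 1-Lipschitz in each coordinate. There is a permutation $\pi$ whose sums $S^\circ_t=\sum_{i\le t}\psi(\pi_i)$ satisfy*
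$$
S_t^\circ=JZ(t/Mg)+e_t+r_t,
$$
*where:*

- *$e_0=0$, $e_t$ is orthogonal to the range of $J$, and $\|e_t-e_s\|=O(g\log(2+|t-s|))$;*
- *$\|r_t\|=O(g)$, and $r_t=0$ whenever $t=jMg$ for an integer $j$ with $Z(j)\in\mathbb Z^{M/2}$.*

*If $Z_v\equiv0$, every round contains $g$ values from each of the classes $2v-1$ and $2v$.*

*Proof.* Partition every class as in Lemma 2. Put $\Delta_v=\lfloor Z_v(j)\rfloor-\lfloor Z_v(j-1)\rfloor\in\{-1,0,1\}$. In round $j$, use the next $1+\Delta_v$ groups of class $2v-1$ and the next $1-\Delta_v$ groups of class $2v$. Since $Z(T)=0$, every group is used exactly once.

At $t=jMg$ we have $S_t^\circ=J\lfloor Z(j)\rfloor+e_t$. Here $e_t$ is the sum, over the groups $G$ used so far, of $\sum_{x\in G}\mathbf 1[x\le\cdot\,]-g\bar\phi_{c(G)}$, where $c(G)$ is the class of $G$.

On each class, $x\mapsto\langle\mathbf 1[x\le\cdot\,],\Lambda_v\rangle$ is a polynomial of degree at most two. Lemma 2(i) therefore gives $e_t\perp\Lambda_v$. Different classes contribute to $e_t$ on disjoint sets, so Lemma 2(ii) bounds its increments in supremum norm. Extend $e$ linearly between the ends of rounds.

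Within a round, sort the $Mg$ values and list them in bit-reversed order. An aligned dyadic run of positions then picks out a full residue class of the sorted list. Its counting function is within 1 of the proportional share of the round's counting function. Hence $S^\circ$ is within $O(\log(Mg))=O(g)$ of its linear interpolation across the round.

Finally, $\|J(\lfloor Z(j)\rfloor-Z(j))\|_\infty\le g$. These last two errors make up $r_t$. ∎

### A.3 The Hard Instance

**Parameters.** Let $\ell$ be the largest power of two not exceeding $\min(n,\zeta/\varepsilon)$. The sample consists of $U=n/\ell$ *units*, each of $T_0=\ell/(Mg)$ rounds. Set
$$
\Theta=\lceil M^3\zeta/g\rceil,\quad Q=\Theta T_0,\quad h=\lceil M^2\sqrt{\varepsilon\ell}\,\rceil,\quad B=M^3h,\quad N_0=\lfloor T_0/(M^8B)\rfloor.
$$
Let $W$ be the largest power of two not exceeding $\sqrt Q/M^2$. From (4.1) and $M\le n^{\gamma_0/100}$,
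$$
\tfrac12\le\varepsilon\ell\le\zeta,\qquad\ell\ge\tfrac12M^{100}\zeta,\qquad\Theta\ge M^2\zeta,\qquad N_0=\Omega\big(\sqrt{\ell/\varepsilon}\,/M^{15}\big).\tag{A.2}
$$
Each unit will encode two lists $(a_i)$ and $(b_i)$, indexed by $0\le i<N_0$.

**Coordinates.** The $M/8$ tents in the central quarter of the values are split into two sets $E_1,E_2$ of size $M/16$. The other $M/8$ tents in the central half are *auxiliary*. All remaining coordinates of $Z$ will be zero. Thus every round has $Mg/4$ *low* values, at most $n/4$, and $Mg/4$ *high* values, above $3n/4$.

**Checkpoint vectors.** Let $\mathbf w=(1,2,4,\dots,W)$. For an integer $y\ge0$, let $\mathrm{bin}(y)$ list its lowest $\log_2W$ binary digits, followed by $\lfloor y/W\rfloor$. Then $\langle\mathrm{bin}(y),\mathbf w\rangle=y$. Put $\mathbf u_i=\mathrm{bin}(\Theta Bi)$.

Let $A$ be the multiple of 4 nearest to the positive solution of $A^2M/16=Q/4-2|\mathbf w|^2-2W^2$. Define the integer
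$$
Q_i=\Theta(T_0/4+iB)-A^2M/16-2|\mathbf w|^2-|\mathbf u_i|^2-h^2|a_i|^2.
$$
The following four quantities are $o(W^2)$ by (A.2):

- $\Theta Bi\le Q/M^8$;
- $|\mathbf u_i|^2=O(\log n+W^2/M^8)$;
- $h^2d=O(M^5\zeta)$;
- the error $O(\sqrt{QM})$ caused by rounding $A$.

Hence $Q_i=(2+o(1))W^2$. Put
$$
\omega_i=\lfloor\sqrt{Q_i}\rfloor,\qquad\chi_i=\lfloor(Q_i-\omega_i^2)/2\rfloor,\qquad\mathbf z_i=(\omega_i,\ \mathbf w+\mathrm{bin}(\chi_i)).
$$
Since $\chi_i<2W$, the vector $\mathrm{bin}(\chi_i)$ has entries in $\{0,1\}$. Therefore $|\mathbf z_i|^2=Q_i+|\mathbf w|^2+O(\log n)$. Define $\mathbf z_i'$ in the same way, with $b_i$ in place of $a_i$. Now set
$$
\mathbf x_i=A\mathbf 1_{E_1}+(\mathbf u_i,\mathbf w,ha_i,\mathbf z_i,0),\qquad\mathbf y_i=A\mathbf 1_{E_2}+(\mathbf w,\mathbf u_i,hb_i,0,\mathbf z_i').
$$
The bracketed vectors occupy $d+4\log_2W+6\le M/8$ auxiliary coordinates. By construction,
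$$
|\mathbf x_i|^2,\ |\mathbf y_i|^2=\Theta(T_0/4+iB)+O(\log n),\qquad\langle\mathbf x_i,\mathbf y_j\rangle=\Theta B(i+j)+h^2\langle a_i,b_j\rangle.\tag{A.3}
$$

These vectors vary slowly. Indeed,
$$
|\mathbf u_i-\mathbf u_j|=O\big(\sqrt M+\Theta B|i-j|/W\big),
$$
$$
|\omega_i-\omega_j|\le1+\frac{|Q_i-Q_j|}W\le1+\frac{\Theta B|i-j|}W+2|\mathbf u_i-\mathbf u_j|+h\sqrt d.
$$
It follows that
$$
|\mathbf x_i-\mathbf x_j|,\ |\mathbf y_i-\mathbf y_j|=O\big(h\sqrt M+\Theta B|i-j|/W\big).\tag{A.4}
$$

**The path.** Measure time in rounds from the start of a unit. Let $Z^*$ be the triangle that passes linearly through $0$, $A\mathbf 1_{E_1}$, $A\mathbf 1_{E_2}$, $0$ at times $0$, $T_0/4$, $3T_0/4$, $T_0$. The path $Z$ interpolates linearly between these integer-valued *checkpoints*:

- $Z(T_0/4+iB)=\mathbf x_i$ for $0\le i<N_0$, forming the first *window*;
- $Z(3T_0/4-iB)=\mathbf y_i$ for $0\le i<N_0$, forming the second window;
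- $Z=Z^*$ at all other multiples of $T_0/8$.

Concatenate the units. A *block* is the stretch between consecutive checkpoints. Blocks outside the windows have at least $T_0/16$ rounds.

The speed of $Z$ is $O(h\sqrt M/B+\Theta/W)$ in the windows and $O(\sqrt Q/T_0)=O(\Theta/W)$ elsewhere. Both are $o(1)$, because $\Theta/T_0=O(M^4\zeta/\ell)$. Lemma 3 therefore gives a preliminary permutation $\pi$.

**Reordering.** Let $H=C_1g$, where the integer constant $C_1$ is chosen in Lemma 5. In each block, select $H$ high values from its last round and $H$ low values from its first round. Move the high values to the front of the block and the low values to the back, keeping the rest in order. In the first and last block of each unit, exchange the roles of high and low.

The result is our permutation $X$. Its partial sums agree with $S^\circ$ at checkpoints, and differ from $S^\circ$ by $O(H)$ elsewhere.

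**An optional component.** For Theorem 2 we also allow a path $D_t$ in a space orthogonal to $\mathcal H$. It is linear on each block, zero at checkpoints outside the windows, and satisfies $\|D_t\|\le\sqrt\kappa\,h$. Its steps have norm $o(1)$. Observation $i$ is represented by $\psi(X_i)+D_i-D_{i-1}$, and $S_t$ denotes the partial sums of these points. For Proposition 1 we take $D=0$.

### A.4 Where the Change Points Lie

**Lemma 4.** *The path $\Xi_t=S_t-JZ^*(t/Mg)$ satisfies $\|\Xi_t-\Xi_s\|^2\le\sigma(t-s)$ for all $s<t$, with $\sigma=o(\zeta)$.*

*Proof.* Put $\xi=Z-Z^*$, and consider the ratio $|\xi(j)-\xi(j')|^2/\Delta$, where $\Delta=|j-j'|$.

Inside a window, (A.4) gives
$$
|\xi(j)-\xi(j')|=O\big(h\sqrt M\min(1,\Delta/B)+\Theta\Delta/W\big).
$$
Since $\Delta\le N_0B$, the ratio is
$$
O(h^2M/B+\Theta^2N_0B/W^2)=O(h/M^2+\Theta/M^4)=O(\Theta/M^2).
$$

At every checkpoint, and hence everywhere, $|\xi|=O(W)$. The ratio is therefore $O(W^2/T_0)=O(\Theta/M^4)$ within any block outside the windows, and also whenever $\Delta\ge T_0/16$. Every other interval splits into $O(1)$ parts of these kinds. The same bounds hold for $D/\sqrt\kappa$.

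Applying $J$ and converting rounds to observations multiplies the ratio by $\kappa/(Mg)$. Since $\kappa\Theta/(Mg)\asymp M\zeta$, the paths $J\xi$ and $D$ contribute $O(\zeta/M)$ to $\sigma$.

It remains to treat $S_t-D_t-JZ(t/Mg)$. Its increment over $\Delta$ observations has norm at most $2\Delta$. By Lemma 3, that norm is also $O(g\log(2+\Delta))$. Use the first bound for $\Delta\le g\log g$ and the second otherwise. The contribution to $\sigma$ is $O(g\log g)=o(\log^2n)$. ∎

Put $f_l=J\mathbf 1_{E_l}$ and $\nu=Ag/\ell$. The functions $f_1,f_2$ are nonnegative and disjointly supported in the central quarter. Each has integral $g/16$ and norm of order $g$. Moreover $\nu^2\asymp M\zeta/\ell$, so (A.2) gives
$$
\nu\to0,\qquad\nu/\varepsilon\to\infty.
$$

In each unit, the slopes of $JZ^*$ per observation are $A/\ell$ times $4f_1$, $2f_2-2f_1$ and $-4f_2$. There are $3U-1$ *corners*. At a corner, the left slope minus the right slope is $A/\ell$ times
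$$
6f_1-2f_2,\qquad6f_2-2f_1,\qquad\text{or}\qquad-4f_1-4f_2.\tag{A.5}
$$
The last case occurs between units.

**Lemma 5.** *For a suitable absolute constant $C_1$ and large $n$, every $\varepsilon$-minimiser consists of the boundaries between units and exactly one checkpoint from each window.*

*Proof.* Apply Lemmas 1 and 4 with $\beta=\ell/4$ and $\eta_{\min}\asymp\eta_{\max}\asymp\nu^2$. There is exactly one change point per corner, at distance $O(\ell/M)$ from it. By Lemma 4, each segment mean is within $o(\nu)$ of the corresponding slope. It now suffices to show that every change point is a checkpoint.

Suppose a change point $\hat t$ lies strictly inside a block with ends $q<q'$. Both $q$ and $q'$ lie strictly between the neighbouring change points. Let $\mu$ and $\mu'$ be the means to the left and right of $\hat t$, and define
$$
\Phi(t)=2\langle S_t,\mu-\mu'\rangle+t\big(\|\mu'\|^2-\|\mu\|^2\big).
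$$
By (3.1), moving $\hat t$ to $t$ lowers the risk by at least $\Phi(t)-\Phi(\hat t)$. Definition 1 thus gives
$$
\max\{\Phi(q),\Phi(q')\}-\Phi(\hat t)\le2\varepsilon.\tag{A.6}
$$

Call an observation's contribution to $\Phi$ its *score*. On the central quarter, $\psi(x)$ takes values in $[3/8,5/8]$ for low $x$ and in $[-5/8,-3/8]$ for high $x$. For either of the first two functions in (A.5), the inner product with $\psi(x)$ is therefore at least $g/16$ for low $x$ and at most $-g/16$ for high $x$. For the third function the signs are reversed.

All other terms in the score are $o(\nu)$. Hence every value moved to the front of this block has score at most $-\nu/10$. Every value moved to the back has score at least $\nu/10$.

If $\hat t\le q+H$ or $\hat t\ge q'-H$, the left side of (A.6) is at least $\nu/10$, a contradiction.

Otherwise, the values in $(q,\hat t\,]$ arise from some initial part $(q,t]$ of the preliminary order. One inserts the front values that this part lacks and deletes the back values that it contains. The front values came from the last round and the back values from the first, so at least $H$ insertions or deletions occur. Let $\Phi^\circ$ be defined like $\Phi$, using $S^\circ+D$. Then
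$$
\Phi(\hat t)\le\Phi^\circ(t)-H\nu/10.
$$

Both $JZ$ and $D$ are linear on the block. By Lemma 3, $S_t^\circ+D_t$ differs from the chord joining $S_q$ and $S_{q'}$ by $r_t+e'$. Here $e'\in\mathcal H$ is orthogonal to the range of $J$, and $\|e'\|=O(\log^2n)$. We bound the two terms separately.

- We have $2|\langle r_t,\mu-\mu'\rangle|\le C_2g\nu$, where $C_2$ does not depend on $C_1$.
- The part of each $S_s$ that lies in $\mathcal H$ and is orthogonal to the range of $J$ has norm $O(\log^2n)$. Both segments have length of order $\ell$. Hence $|\langle e',\mu-\mu'\rangle|=O(\log^4n/\ell)=o(\nu)$.

Since $\Phi$ is affine in $(t,S_t)$, we obtain
$$
\Phi(\hat t)\le\max\{\Phi(q),\Phi(q')\}+(C_2-C_1/10)\,g\nu+o(\nu).
$$
For $C_1\ge10C_2+10$, this contradicts (A.6). ∎

### A.5 Proofs of Proposition 1 and Theorem 1

Take $D=0$. Consider a unit that is cut at its boundaries and at the checkpoints $\mathbf x_i$ and $\mathbf y_j$. Its three segments have
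$$
T_0/4+iB,\qquad T_0/2-(i+j)B,\qquad T_0/4+jB
$$
rounds. By (A.3),
$$
|\mathbf x_i-\mathbf y_j|^2=\Theta\big(T_0/2-(i+j)B\big)-2h^2\langle a_i,b_j\rangle+O(\log n).
$$
Thus, apart from the inner product and an error $O(\log n)$, each of the three squared displacements is $\Theta$ times its duration.

At checkpoints, $S=JZ+e$ and the two terms are orthogonal. The term $e$ therefore adds only $O(\log^4n/\ell)$ to the gain. Also, $\kappa h^2\asymp g^2M^3\varepsilon\ell$ is of larger order than both $\kappa\log n$ and $\log^4n$. Finally, $dN_0B/T_0=o(1)$. The total gain of the unit is consequently
$$
\frac{3\kappa\Theta}{Mg}-\frac{4\kappa h^2}\ell\big(\langle a_i,b_j\rangle+o(1)\big),\qquad\text{where}\quad\frac{\kappa h^2}{\ell}\asymp g^2M^3\varepsilon.\tag{A.7}
$$

Changing the pair in one unit alters at most three segments. By Lemma 5 and (A.7), every $\varepsilon$-minimiser selects a pair of least inner product in every unit.

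By (A.2), $N\le N_0\lfloor\sqrt U\rfloor$. Split each input list into $\lfloor\sqrt U\rfloor$ sublists of length $N_0$, repeating vectors if necessary. Assign every pair of sublists to a unit, and fill spare units by repetition. The best of the $U$ selected pairs solves Min-IP.

There are $T=n/(Mg)$ rounds, each requiring $M(\log n)^{O(1)}$ operations to construct. If $\zeta\ge\varepsilon n$, then $U=1$ and there are two change points. This proves Proposition 1. ∎

For Theorem 1(a), we may assume $\rho<\gamma$. Given an instance with $d\le N^c$, take the least power of two $n$ for which $N\le n^{(1+\gamma)/2}/M^{16}$. Then $n\ge N$ and $n^{1+\gamma}=O(N^{2+33c})$. For small $c$, the condition on $M$ holds. The supposed algorithm now solves Min-IP in time
$$
O\big(N^{(2+33c)(1-\rho/(1+\gamma))}\big).
$$
The exponent is below 2 for small $c$, which contradicts Assumption 1.

For (b), build the instance with $\zeta=\max(n^{1-\gamma},\log^2n)$ and $\alpha=1-\gamma/2$. The exact penalised minimiser then has two change points. So any output of the kind described in (b) is within $\varepsilon$ of the penalised minimum, and is an $\varepsilon$-minimiser. The same argument applies. ∎

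### A.6 Proof of Theorem 2

Use the construction with $d=1$ and all $a_i=b_j=0$, so that $M\asymp\log n$. At each window checkpoint $q$, set $D_q=\sqrt\kappa\,h\,\mathbf e_q$, where the $\mathbf e_q$ are orthonormal. Call this the *base input*.

Now choose a unit, a checkpoint $q$ of its first window and a checkpoint $q'$ of its second. Define a *planted input* by replacing $\mathbf e_{q'}$ with $-\mathbf e_q$. There are $UN_0^2$ planted inputs. All have diameter at most $1+o(1)$.

For a pair of window checkpoints $(s,t)$ in one unit, $D$ adds
$$
\frac{\kappa h^2}\ell\big(12-4\langle\mathbf e_s,\mathbf e_t\rangle+o(1)\big)
$$
to (A.7). By Lemma 5, every $\varepsilon$-minimiser of a planted input selects the planted pair. It selects only one pair per unit, so a given output is correct for at most $U$ planted inputs.

Planting does not change the norm of any observation. By (3.1), it changes $\mathcal C(s,t)$ only if $s$ lies in a block adjacent to $q$ and $t$ lies in a block adjacent to $q'$. Each query therefore distinguishes at most four planted inputs from the base input.

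Suppose the algorithm makes at most $\mathcal Q$ queries. Fix its random bits and run it on the base input, stopping after $\mathcal Q$ queries. It behaves identically on all but $4\mathcal Q$ planted inputs. It is thus correct on at most $4\mathcal Q+U$ of them.

Averaging over the random bits gives $4\mathcal Q+U\ge\frac23UN_0^2$. By (A.2), $\mathcal Q=\Omega\big(n/(\varepsilon M^{30})\big)$.

The upper bound follows from Steps I and II of §A.7, after rescaling the diameter. ∎

### A.7 Proof of Theorem 3

Put $\lambda=\lceil\log_2n\rceil+1$ and $\delta=\varepsilon/(6\lambda)$. Steps I and II apply to any kernel cost of diameter at most 1. They use values $\tilde{\mathcal C}$ with $\mathcal C\le\tilde{\mathcal C}\le\mathcal C+\delta$, which Step III supplies for the clustering variance.

**Step I: the two ends interact weakly.** Take a set of $k\ge1$ points with mean $\mu$, and two further points $\mu+u$ and $\mu+v$, where $\|u\|,\|v\|\le1$. Adding the first raises the cost by $\|u\|^2-\|u\|^2/(k+1)$. Adding both raises it by $\|u\|^2+\|v\|^2-\|u+v\|^2/(k+2)$. The mixed difference is therefore
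$$
\frac{\|u\|^2+\|v\|^2}{k+1}-\frac{\|u+v\|^2}{k+2},
$$
whose absolute value is at most $4/(k+1)$. Summing these differences gives, for $s,s'\le b<t'\le t$,
$$
\big|\mathcal C(s,t)-\mathcal C(s',t)-\mathcal C(s,t')+\mathcal C(s',t')\big|\le\frac{4|s-s'|\,(t-t')}{t'-b}.\tag{A.8}
$$

**Step II: candidate tables.** We compute $V(0)=0,V(1),\dots,V(n)$ in order. Let $I\subseteq\{0,\dots,n-1\}$ be a dyadic interval of size $w=2^j$ with largest element $b$. Once $V(b)$ is known, we define a candidate $s_I(t)\in I$ for every $t>b$.

If $w=1$, the candidate is $b$. Otherwise, use the grid
$$
t_0=b+1,\qquad t_{i+1}=t_i+1+\lfloor\delta(t_i-b)/w\rfloor.
$$
At time $t_i$, compare the candidates of the two halves of $I$, and store the one with smaller $V(s)+\tilde{\mathcal C}(s,t_i)$. Use this candidate for all $t\in[t_i,t_{i+1})$.

The comparison loses at most $\delta$. By (A.8), reusing the candidate loses at most $4\delta$. Induction on $j$ gives
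$$
V(s_I(t))+\mathcal C(s_I(t),t)\le\min_{s\in I}\{V(s)+\mathcal C(s,t)\}+5j\delta.
$$

To compute $V(t)$, split $\{0,\dots,t-1\}$ into at most $\lambda$ dyadic intervals. Among their candidates, choose $s_t$ to minimise $V(s)+\tilde{\mathcal C}(s,t)+\zeta$, and call the minimum $V(t)$. Let $\hat\tau$ follow these pointers back from $n$.

Define the *slack* of a segment $(s,t]$ as $V(s)+\mathcal C(s,t)+\zeta-V(t)$. It is always at least $-\varepsilon$, and it is at most $0$ on the segments of $\hat\tau$. The slacks of any segmentation $\tau$ sum to $\mathrm{BIC}(\tau)+\zeta-V(n)$. Subtracting the sums for $\hat\tau$ and $\tau$, and cancelling common segments, gives Definition 1.

At each grid step, $t_i-b$ grows by a factor of at least $1+\delta/w$. So the table of $I$ has $O(w\lambda/\delta)$ entries. Summing over all dyadic intervals gives $O(n\lambda^2/\delta)=O(n\lambda^3/\varepsilon)$ cost evaluations and table lookups.

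**Step III: evaluating the costs.** For a dyadic interval $I$ of observations, let $N_I=\sum_{i\in I}\phi_i$. After sorting within all dyadic intervals, any value $N_I(u)$ can be found in $O(\lambda)$ operations.

Let $w_0$ be the power of two with $w_0\le t-s<2w_0$. Split $(s,t]$ into at most $2\lambda$ dyadic intervals. The first sum in (3.1) is obtained from prefix sums. For the gain, it suffices to underestimate each $\langle N_I,N_{I'}\rangle$ by at most $\Delta=\delta w_0/(4\lambda^2)$.

If $|I||I'|\le\Delta$, use the estimate $0$. Otherwise, write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics, so that
$$
\langle N_I,N_{I'}\rangle=\int_0^1N_I\big(X_{(\lceil nx\rceil)}\big)\,N_{I'}\big(X_{(\lceil nx\rceil)}\big)\,dx.
$$
The integrand, taken to be $0$ at $x=0$, is nondecreasing and bounded by $|I||I'|$. A left Riemann sum with $\lceil|I||I'|/\Delta\rceil\le2|I||I'|/\Delta$ nodes therefore has the required accuracy.

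We precompute these sums. For fixed $w_0$, $|I|$ and $|I'|$, only $O\big(nw_0/(|I||I'|)\big)$ pairs fit inside a common interval of length $2w_0$. Together they need $O(nw_0/\Delta)=O(n\lambda^2/\delta)$ nodes.

There are $O(\lambda^3)$ choices of the three sizes, and each node costs $O(\lambda)$. Preprocessing thus takes $O(n\lambda^7/\varepsilon)$ operations. Afterwards, each $\tilde{\mathcal C}(s,t)$ takes $O(\lambda^2)$ operations. This proves the first claim.

For a prescribed $L$, set $\zeta=0$, and let $V_0$ be zero at $0$ and infinite elsewhere. Apply Step II with accuracy $\varepsilon/(L+1)$ to compute each $V_l$ from $V_{l-1}$, for $l=1,\dots,L+1$. The errors add to at most $\varepsilon$, and the total cost is $O(L^2n\lambda^7/\varepsilon)$. ∎
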